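\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cconv}{\overline{\conv}\,}

\begin{document}

\title{Short Proofs of the Cost Regions of Causal Vector-valued Witsenhausen Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the three theorems of Zhao, Le Treust and Oechtering on the vector-valued Witsenhausen counterexample with i.i.d.\ Gaussian state and noise, quadratic costs and a causal encoder. When the decoder is causal, one argument shows that the cost region, with or without channel feedback, is the convex hull of the scalar cost region, and that two operating points suffice. When the decoder is noncausal and the encoder has perfect channel feedback, achievability takes one application of the Poisson matching lemma per block. The proofs use no typical sequences, no covering or packing lemma and no support lemma, and they include the boundary points of the regions.
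\end{abstract}

\section{Introduction}

Witsenhausen's counterexample \cite{witsenhausen} is a two-stage linear quadratic Gaussian problem in which nonlinear strategies can outperform all affine ones. The first decision maker (DM) spends power to move a state, and the second estimates the new state from a noisy observation. The vector-valued version \cite{grover} lets the DMs act as an encoder and a decoder over many stages.

For a causal encoder, Zhao, Le Treust and Oechtering \cite{zlo} determined the achievable pairs of power and estimation costs in three setups. With a causal decoder, the region is obtained by time-sharing between two scalar strategies \cite[Thm.~II.3]{zlo}, and channel feedback leaves it unchanged \cite[Thm.~II.7]{zlo}. Their proof has two converses, one of them genie-aided, each with its own auxiliary variable and Markov chains. It also uses a typical time-sharing sequence and the support lemma. For state communication over finite alphabets, the sufficiency of symbol-by-symbol strategies had been stated in \cite[Thm.~4]{llw}.

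With feedback and a noncausal decoder, the region involves an information constraint \cite[Thm.~II.9]{zlo}. The proof is sketched in \cite{zlo} by reference to the finite-alphabet result of Le Treust \cite{letreust}, which uses two nested codebooks with covering and packing arguments. A block-Markov proof for the Gaussian model appears in \cite[App.~D]{zol}. Related schemes for state communication are found in \cite{ckm,bross}.

In this paper, we reprove all three theorems without additional assumptions. We first note that each region is the closed convex hull of the \emph{expected} costs of finite-length designs. After that, no cost has to be shown to concentrate, and shared randomness is free. The two causal theorems then follow from one conditioning step, and the bound of two operating points comes from moving a side of a triangle upwards. For the noncausal decoder, a single random draw selects both the estimate of one block and the codeword of the next. The encoder's sequences have exactly the target distribution, so there is one error event per block and the cost analysis is one inequality. We also prove that the single-letter regions are closed. The ``only if'' statements need this, because the distribution that a converse produces depends on $\varepsilon$; the point is not addressed in \cite{zlo}.

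Several ideas are borrowed. Conditioning on the past is what the auxiliary variables of \cite{zlo} express. Our compactness arguments follow the approach of Wu and Verd\'u \cite{wv11,wv12} to the existence of optimal scalar controllers, which was first proved in \cite{witsenhausen}. The exchange of sums in \eqref{eq:chain} is a form of the Csisz\'ar sum identity used in \cite{letreust}, and the block structure comes from \cite{ckm,letreust}. The Poisson construction is due to Li and El Gamal \cite{lieg}. The matching lemma, which we prove for completeness, and its use on a product space for joint source-channel coding are due to Li and Anantharam \cite[Lemma~1, Thm.~4]{lia}.

\section{System Model}

Fix $Q,N>0$. The states $X_{0,t}\sim\mathcal N(0,Q)$ and the noises $Z_{1,t}\sim\mathcal N(0,N)$ are mutually independent. At each stage the encoder chooses $U_1\in\R$, the system forms
\begin{equation}\label{eq:model}
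X_1=X_0+U_1,\qquad Y_1=X_1+Z_1,
\end{equation}
and the decoder produces an estimate $U_2\in\R$ of $X_1$. We write $\cP_{X_0}$ for the law of the state and $\cP_{X_1,Y_1|X_0,U_1}$ for the kernel defined by \eqref{eq:model}. Strategies are Borel kernels, each applied with fresh randomness. Auxiliary variables take values in Polish spaces, so they can be relabeled to be real. Logarithms are natural.

We state the three results in turn and prove them in the appendices.

\subsection{Causal Encoding and Causal Decoding}

\begin{definition}
A control design in $\mathcal C_{ed}(n)$ consists of kernels that, for $t=1,\dots,n$, draw $U_{1,t}$ given $X_0^t$ and $U_{2,t}$ given $Y_1^t$.
\end{definition}

\begin{definition}\label{def:ach}
The costs of a design are
\[
c_P=\frac1n\sum_{t=1}^nU_{1,t}^2,\qquad
c_S=\frac1n\sum_{t=1}^n(X_{1,t}-U_{2,t})^2,
\]
and its \emph{mean cost} is $(\E c_P,\E c_S)$. A pair $(P,S)\in\R^2$ is \emph{achievable} if, for every $\varepsilon>0$ and all sufficiently large $n$, some design of length $n$ satisfies
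\begin{equation}\label{eq:ach}
\E\big[\,|P-c_P|+|S-c_S|\,\big]\le\varepsilon.
\end{equation}
The pairs achievable with designs in $\mathcal C_{ed}(n)$ form the region $\cR_{ed}$.
\end{definition}

\begin{theorem}[{\cite[Thm.~II.3]{zlo}}]\label{thm:cc}
A pair $(P,S)\in\R^2$ lies in $\cR_{ed}$ if and only if
\begin{equation}\label{eq:costs}
P=\E[U_1^2],\qquad S=\E[(X_1-U_2)^2]
\end{equation}
for some distribution of the form
\begin{equation}\label{eq:cc}
\cP_{X_0}\cP_T\cP_{U_1|X_0,T}\cP_{X_1,Y_1|X_0,U_1}\cP_{U_2|T,Y_1}
\end{equation}
in which $T$ takes at most two values.
\end{theorem}

\begin{remark}\label{rem:K}
Call a design of length one a \emph{scalar strategy}, and let $\cK\subset\R^2$ be the set of finite mean costs of scalar strategies. Each value of $T$ in \eqref{eq:cc} specifies a scalar strategy. Theorem~\ref{thm:cc} therefore says that $\cR_{ed}$ is the union of the segments with endpoints in $\cK$.
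\end{remark}

\subsection{Causal Decoding with Channel Feedback}

\begin{definition}
A control design in $\mathcal C_{ed,\mathsf f}(n)$ draws $U_{1,t}$ given $(X_0^t,Y_1^{t-1})$ and $U_{2,t}$ given $Y_1^t$. The corresponding region of achievable pairs is $\cR_{ed,\mathsf f}$.
\end{definition}

\begin{theorem}[{\cite[Thm.~II.7]{zlo}}]\label{thm:ccf}
The regions $\cR_{ed,\mathsf f}$ and $\cR_{ed}$ coincide.
\end{theorem}

Appendix A proves Theorems~\ref{thm:cc} and~\ref{thm:ccf} together. It does not depend on Appendix B.

\subsection{Noncausal Decoding with Channel Feedback}

\begin{definition}
A control design in $\mathcal C_{e,\mathsf f}(n)$ draws $U_{1,t}$ given $(X_0^t,Y_1^{t-1})$ and the whole sequence $U_2^n$ given $Y_1^n$. The corresponding region of achievable pairs is $\cR_{e,\mathsf f}$.
\end{definition}

\begin{theorem}[{\cite[Thm.~II.9]{zlo}}]\label{thm:cn}
A pair $(P,S)\in\R^2$ lies in $\cR_{e,\mathsf f}$ if and only if \eqref{eq:costs} holds for some distribution of the form
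\begin{equation}\label{eq:cn}
\cP_{X_0}\cP_{W_1}\cP_{U_1|X_0,W_1}\cP_{X_1,Y_1|X_0,U_1}\cP_{U_2|X_0,W_1,Y_1}
\end{equation}
that satisfies
\begin{equation}\label{eq:info}
I(U_2;X_0|W_1,Y_1)\le I(W_1;Y_1).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:shift}
Costs can always be raised. For constants $a$ and $b$, replace $(U_1,X_1,Y_1,U_2)$ by
\[
(U_1+a,\;X_1+a,\;Y_1+a,\;U_2+a+b).
\]
This maps scalar strategies to scalar strategies, and it preserves \eqref{eq:cn} and \eqref{eq:info}. The new costs are $\E[(U_1+a)^2]$ and $\E[(X_1-U_2-b)^2]$. By continuity, each can be given any value above its old one.
\end{remark}

\section*{Appendix A: Proof of Theorems \ref{thm:cc} and \ref{thm:ccf}}

We write $\cconv$ for the closed convex hull. Recall that a closed convex set contains the mean of every integrable random vector with values in it.

\begin{lemma}\label{lem:mean}
In each of the three setups, the achievable region is the closed convex hull of the finite mean costs of designs.
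\end{lemma}

\begin{proof}
By \eqref{eq:ach}, the region is closed and each of its points is a limit of mean costs. Conversely, take finitely many designs with lengths $n_i$ and finite mean costs $v_i$, and weights $\lambda_i\ge0$ of sum one. Over $n$ stages, run design $i$ afresh $\lfloor\lambda_in/n_i\rfloor$ times. Put $U_1=U_2=0$ in the remaining stages, of which there are at most $\sum_in_i$. By the $L^1$ law of large numbers, $(c_P,c_S)\to\sum_i\lambda_iv_i$ in $L^1$.
\end{proof}

\begin{proof}[Converse and achievability]
We claim that
\begin{equation}\label{eq:sandwich}
\cconv\cK\subseteq\cR_{ed}\subseteq\cR_{ed,\mathsf f}\subseteq\cconv\cK.
\end{equation}
The first inclusion follows from Lemma~\ref{lem:mean}, and the second holds because feedback can be ignored. For the third, take a design in $\mathcal C_{ed,\mathsf f}(n)$ with finite mean cost, and fix the past $(X_0^{t-1},Y_1^{t-1})$. The pair $(X_{0,t},Z_{1,t})$ is independent of this past, and the two kernels of stage $t$ become a scalar strategy. So the conditional mean cost of stage $t$ lies in $\cK$ almost surely. Averaging over the past and over $t$ puts the mean cost of the design in $\cconv\cK$, and Lemma~\ref{lem:mean} gives the inclusion. This proves Theorem~\ref{thm:ccf}.
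\end{proof}

\begin{proof}[Closure and the cardinality bound]
By Remark~\ref{rem:K} and \eqref{eq:sandwich}, it remains to put every point of $\cconv\cK$ on a segment with endpoints in $\cK$.

First, $\cK$ is closed. Take scalar strategies whose mean costs tend to $(P,S)$. The laws of $(X_0,U_1)$ have bounded second moments, so a subsequence converges weakly. The limit has $X_0\sim\cP_{X_0}$ and $\E[U_1^2]\le P$. Let $\phi$ be the density of $Z_1$, and put $m_j(y)=\E[X_1^j\phi(y-X_1)]$. The best decoder, $\E[X_1|Y_1]$, has estimation cost
\[
\int_\R\Big(m_2(y)-\frac{m_1(y)^2}{m_0(y)}\Big)\,dy.
\]
The integrand is nonnegative. It converges pointwise along the subsequence, because $x\mapsto x^j\phi(y-x)$ is bounded and continuous and $m_0>0$. By Fatou's lemma, the best decoder for the limit has cost at most $S$. Remark~\ref{rem:shift} gives $(P,S)\in\cK$.

Next, the strategies $(U_1,U_2)=(-X_0,0)$ and $(0,Y_1)$ have mean costs $(Q,0)$ and $(0,N)$. Together with Remark~\ref{rem:shift}, this gives $\cK=\cK_0+\R_+^2$, where $\cK_0=\cK\cap([0,Q]\times[0,N])$ is compact. Hence $\conv\cK=\conv\cK_0+\R_+^2$ is closed.

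Finally, by Carath\'eodory's theorem, a point of $\conv\cK$ lies in a triangle with vertices in $\cK$. It thus lies on or vertically above one of the sides. Move that side upwards until it meets the point. Its endpoints stay in $\cK$ by Remark~\ref{rem:shift}. This proves Theorem~\ref{thm:cc}.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:cn}}

The converse uses the standard fact that relative entropy on a Polish space is jointly lower semicontinuous under weak convergence \cite{posner}. The same then holds for mutual information.

\begin{proof}[Converse]
Write $A=(X_0,U_1)$. Let $\cM$ be the set of laws of $(A,Z_1,U_2)$ on $\R^4$ under which $X_0\sim\mathcal N(0,Q)$, and $Z_1\sim\mathcal N(0,N)$ is independent of $A$. This set is weakly closed, hence Polish. Given a law $\Lambda$ on $\cM$, draw $W\sim\Lambda$ and then draw $(A,Z_1,U_2)$ from the law $W$. The costs of $\Lambda$ are defined by \eqref{eq:costs}. Call $\Lambda$ \emph{admissible} if they are finite and
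\begin{equation}\label{eq:adm}
I(A;Y_1,U_2|W)\le h(Y_1)-h(Z_1).
\end{equation}

\emph{Step 1: every finite mean cost is the cost of an admissible law.} Given a design, let $H_t=(A^{t-1},Y_1^{t-1})$. Choose $t$ uniformly from $\{1,\dots,n\}$, and let $W\in\cM$ be the conditional law of $(A_t,Z_{1,t},U_{2,t})$ given $H_t$. The law of $W$ has the required costs. Since $U_{2,t}$ is drawn from $Y_1^n$, data processing and the chain rule give
\begin{align}
nI(A;Y_1,U_2|W)
&\le\sum_t I(A_t;Y_{1,t},\dots,Y_{1,n}|H_t)\nonumber\\
&=\sum_{t\le s}I(A_t;Y_{1,s}|A^{t-1},Y_1^{s-1})\nonumber\\
&=\sum_s I(A^s;Y_{1,s}|Y_1^{s-1})\nonumber\\
&\le\sum_s\big(h(Y_{1,s})-h(Z_1)\big).\label{eq:chain}
\end{align}
Concavity of $h$ yields \eqref{eq:adm}.

\emph{Step 2: passing to the limit.} Let $(P,S)\in\cR_{e,\mathsf f}$, and take admissible laws $\Lambda_k$ whose costs tend to $(P,S)$. The second moments of $(A,Z_1,U_2)$ are bounded by some $C$. The set $\{\nu\in\cM:\int|x|^2d\nu\le r\}$ is compact and has $\Lambda_k$-measure at least $1-C/r$. By Prokhorov's theorem, a subsequence converges weakly to some $\Lambda$.

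The two costs and the left side of \eqref{eq:adm} are integrals of nonnegative lower semicontinuous functions on $\cM$. They are therefore lower semicontinuous in $\Lambda$. For the right side, write
\[
h(Y_1)=\log2+\E|Y_1|-D\big(\cP_{Y_1}\,\big\|\,\tfrac12e^{-|y|}dy\big).
\]
The laws of $Y_1$ converge weakly with bounded second moments. So $\E|Y_1|$ converges, and $h(Y_1)$ is upper semicontinuous along the subsequence. Thus $\Lambda$ is admissible, with costs at most $P$ and $S$.

\emph{Step 3: obtaining the form \eqref{eq:cn}.} Under $\Lambda$, the variables $W,X_0,Z_1$ are independent. Using conditional quantiles, realize $U_1$ as a function of $(X_0,W,\Theta)$, where $\Theta$ is uniform on $[0,1]$ and independent of $(W,X_0,Z_1)$. Then draw $U_2$ from its conditional law given $(W,A,Y_1)$. The law of $(W,A,Y_1,U_2)$ is unchanged, and \eqref{eq:cn} holds with $W_1=(W,\Theta)$. Moreover,
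\begin{align*}
I(X_0;Y_1,U_2|W_1)&\le I(X_0,\Theta;Y_1,U_2|W)\\
&=I(A;Y_1,U_2|W)\\
&\le h(Y_1)-h(Z_1)=I(X_0,W_1;Y_1).
\end{align*}
Subtracting the finite quantity $I(X_0;Y_1|W_1)$ gives \eqref{eq:info}. Remark~\ref{rem:shift} raises the costs to exactly $(P,S)$.
\end{proof}

For achievability, let $\mu$ be a finite measure on a Polish space, and let $\Pi=\{(V_i,\tau_i)\}$ be a Poisson process with intensity $\mu(dv)\,d\tau$, $\tau>0$. For a probability density $p$ with respect to $\mu$, let $\Pi[p]$ be the $V_i$ that minimizes $\tau_i/p(V_i)$.

\begin{lemma}[Poisson matching \cite{lia}]\label{lem:pml}
The variable $\Pi[p]$ has density $p$. For any other density $q$ and $p\mu$-almost every $v$,
\[
\mathbb P\big(\Pi[q]\ne\Pi[p]\;\big|\;\Pi[p]=v\big)\le\frac{p(v)}{p(v)+q(v)}.
\]
\end{lemma}

\begin{proof}
Mecke's formula \cite[Ch.~4]{last} states that, for measurable $F\ge0$, the expectation of $\sum_{\xi\in\Pi}F(\xi,\Pi\setminus\{\xi\})$ is the integral of $\E F(\xi,\Pi)$ against the intensity. A point $(v,\tau)$ with $p(v)q(v)>0$ is the strict minimizer for both densities exactly when no other point lies on or below the graph of $\tau\max\{p/p(v),q/q(v)\}$. So the probability of a common strict minimizer with $v$ in a Borel set $G\subseteq\{pq>0\}$ is
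\[
\int_G\int_0^\infty\exp\Big(-\tau\!\int\max\Big\{\frac p{p(v)},\frac q{q(v)}\Big\}d\mu\Big)\,d\tau\,\mu(dv).
\]
For $q=p$ this equals $\int_Gp\,d\mu$, so $\Pi[p]$ is almost surely well defined and has density $p$. In general, bounding the maximum by the sum gives at least $\int_Gpq/(p+q)\,d\mu$, which is the second claim.
\end{proof}

\begin{proof}[Achievability]
Take a distribution that satisfies \eqref{eq:costs}, \eqref{eq:cn} and \eqref{eq:info}. Then $X_1,U_2\in L^2$ and $I(W_1;Y_1)\le I(X_1;Y_1)<\infty$. By Lemma~\ref{lem:mean}, it suffices to approach $(P,S)$ in mean cost with a randomly chosen design.

\emph{Reduction.} Let $J=I(U_2;X_0|W_1,Y_1)$. If $J=0$, then $U_2$ can be drawn from $(W_1,Y_1)$ alone, and we use the scalar strategy indexed by $W_1$. If $J>0$, quantize $U_2$ to finitely many values, and replace it by $0$ on an independent event of probability $\eta>0$. This changes $S$ arbitrarily little and lowers $J$ to at most $(1-\eta)J$. We may therefore assume that $U_2$ takes values in a finite set $\mathcal U\subset[-L,L]$ and that $J<I(W_1;Y_1)$.

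\emph{Scheme.} Let $\alpha(u|x,w,y)$ and $\beta(u|w,y)$ be the conditional probabilities of $U_2=u$ given $(X_0,W_1,Y_1)$ and given $(W_1,Y_1)$. Let $\gamma(w|y)$ be the density of $\cP_{W_1|Y_1=y}$ with respect to $\cP_{W_1}$. It exists by Bayes' rule, since $Y_1$ has a positive bounded density given $W_1$. On sequences, $\alpha$, $\beta$ and $\gamma$ denote products.

Use $B$ blocks of length $\ell$, and write $\bX_b$ and $\bY_b$ for the source states and channel outputs in block $b$. Let $\mu$ be the product of counting measure on $\mathcal U^\ell$ and $\cP_{W_1}^{\otimes\ell}$. The DMs share a sequence $\bW_1\sim\cP_{W_1}^{\otimes\ell}$ and copies $\Pi_1,\dots,\Pi_B$ of $\Pi$, all independent.

In block $b$, the encoder draws each input from $\cP_{U_1|X_0,W_1}$, using the current state and the corresponding symbol of $\bW_b$. After the block, feedback allows it to compute
\[
(\bU_b,\bW_{b+1})=\Pi_b\big[(\mathbf u,\mathbf w)\mapsto\alpha(\mathbf u|\bX_b,\bW_b,\bY_b)\big].
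\]
The decoder starts from $\hat\bW_1=\bW_1$ and computes, for $b<B$,
\[
(\hat\bU_b,\hat\bW_{b+1})=\Pi_b\big[(\mathbf u,\mathbf w)\mapsto\beta(\mathbf u|\hat\bW_b,\bY_b)\gamma(\mathbf w|\bY_{b+1})\big].
\]
It outputs $\hat\bU_b$ in block $b<B$ and zeros in block $B$. A fixed default value is used when a minimizer is undefined. For each value of the shared randomness, this is a design in $\mathcal C_{e,\mathsf f}(B\ell)$.

\emph{Error analysis.} The process $\Pi_b$ is independent of the states, inputs, outputs and codewords of the first $b$ blocks. By Lemma~\ref{lem:pml} and induction, the symbols of each block, with $\bU_b$ in the role of $U_2$, are i.i.d.\ with exactly the target law.

For $b<B$, let $F_b$ be the event that the decoder's rule, run with the true $\bW_b$, misses the encoder's pair. If no $F_b$ occurs, then $\hat\bU_b=\bU_b$ for all $b<B$. Given $(\bX_b,\bW_b,\bY_b)$ and the encoder's pair, $\bY_{b+1}$ has a density and is independent of $\Pi_b$. We may thus apply Lemma~\ref{lem:pml} for each value of $\bY_{b+1}$ and integrate:
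\[
\mathbb P(F_b)\le\E\min\Big\{1,\frac{\alpha(\bU_b|\bX_b,\bW_b,\bY_b)}{\beta(\bU_b|\bW_b,\bY_b)\,\gamma(\bW_{b+1}|\bY_{b+1})}\Big\}.
\]
By the law of large numbers, $\ell^{-1}$ times the logarithm of the ratio tends in probability to $J-I(W_1;Y_1)<0$. Hence $\delta=\mathbb P(\bigcup_{b<B}F_b)\to0$ as $\ell\to\infty$ with $B$ fixed.

\emph{Costs.} The expected power is exactly $P$. The expected estimation cost would be exactly $S$ if the outputs were $\bU_1,\dots,\bU_B$. Changing an output within $[-L,L]$ changes its squared error by at most $4L(|X_1|+L)$. The Cauchy--Schwarz inequality then gives
\[
|\E c_S-S|\le4L\sqrt{\E[(|X_1|+L)^2]}\;\Big(\sqrt\delta+\frac1B\Big).
\]
Letting $\ell\to\infty$ and then $B\to\infty$ completes the proof.
\end{proof}

\end{document}
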